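\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\title{The memory required to sweep over charges on a line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The potentials
$$
u_j=\sum_{i\ne j}\frac{\alpha_i}{x_i-x_j},\qquad j=1,\ldots,n,
$$
of real charges $\alpha_i$ at real points $x_i$ can be approximated by sweeping
over the points once in each direction while carrying a short vector of
numbers. We determine how long this vector must be when the points may be
visited in any order. The error in $u_j$ must be at most
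$\varepsilon\sum_{i\ne j}|\alpha_i|/|x_i-x_j|$, the updates may be arbitrary
continuous maps, and only numbers that depend on the charges are counted. For
$e^{-\sqrt n}\le\varepsilon\le1/2$, the worst configuration of at most $n$
points, swept in its best order, requires
$\Theta(\log(\varepsilon^{-1})\log^2n)$ numbers. If two orders are allowed,
then $\mathcal{O}(\log(\varepsilon^{-1})\log n)$ numbers suffice for every
configuration. No fixed number of sweeps improves on the latter bound for any
configuration whose ratio of diameter to smallest gap is polynomial in $n$,
provided that $\log(\varepsilon^{-1})$ is at most a small power of $n$.
\end{abstract}

\maketitle

\section{Introduction and motivation}

\subsection{Introduction}
Let $X\subset\mathbb{R}$ be a set of $n$ points that carry real charges
$\alpha(x)$. This paper concerns the evaluation of the potential
\begin{equation}\label{pot}
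u(y)=\sum_{x\in X\setminus\{y\}}\frac{\alpha(x)}{x-y},
\quad\text{for}\quad y\in X.
\end{equation}
Gimbutas, Marshall and Rokhlin \cite{GMR} evaluate \eqref{pot} with one sweep
from left to right and one from right to left. All that a sweep remembers about
the distant charges is a vector of
$\mathcal{O}(\log(\varepsilon^{-1})\log(\delta^{-1}))$ numbers, where
$\varepsilon$ is the accuracy and $\delta$ is the ratio of the smallest to the
largest distance represented. They point out that the method deteriorates when
the points have structure at very different scales \cite[Remark 2.1]{GMR}.

Nothing forces a sweep to move from left to right. We therefore ask how much a
sweep must remember if it may visit the points in the order that suits them
best. When $\delta$ is the ratio of the smallest gap to the diameter, and
$e^{-\sqrt n}\le\varepsilon\le1/2$, we show that the worst case answer is
$$
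\log(\varepsilon^{-1})\,\min\{\log(\delta^{-1}),\ \log^2n\}
$$
up to constant factors. Thus reordering removes the dependence on the geometry,
but in the worst case it gains nothing until $\delta$ is as small as
$n^{-\log n}$. The square on the logarithm is the price of using a single
order: we show that the interactions can always be divided between two orders
so that $\log^2n$ becomes $\log n$, and that a bounded number of further orders
does not help. Precise statements are given in \S\ref{main}.

\subsection{Relation to past work}
Fast multipole methods \cite{GR,DGR} evaluate \eqref{pot} with few operations,
but they store expansions throughout a tree. Recurrences with logarithmic
memory are known when the gaps are not too small; besides \cite{GMR}, see the
oblivious convolution method of \cite{SLL}. Andersson and Yehudayoff \cite{AY}
prove memory lower bounds for online convolution in a model with continuous
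updates similar to ours. In \cite{GMR,SLL,AY} the order of the inputs is
prescribed.

The closest analytical results concern two sets, one lying to the left of the
other. Beckermann and Townsend \cite{BT} bound the singular values of the
associated Cauchy matrix by Zolotarev numbers, and Moussa \cite{Mo} shows that
the best relative error of a low rank approximation is equal to a Zolotarev
number. Such results govern linear sweeps in the increasing order. In a general
order the visited and unvisited points can be interlaced in any way, and we are
not aware of earlier bounds that hold for all orders, or of earlier sweeps whose
memory is polylogarithmic in $n$ for all configurations.

Several of our tools are borrowed. The upper bounds use a decomposition into
well-separated pairs \cite{CK}, the device of cutting where there are few points
(see for example \cite{AH}), and heavy and light children in a tree \cite{ST}.
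The passage from ranks to recurrences is standard in the theory of
quasiseparable matrices \cite{DV,EG,PS}. The Borsuk--Ulam theorem is used as in
the theory of nonlinear widths \cite{DHM}. Our hard configuration is a thickened
ternary tree, and its analysis adapts the three branch argument for the vertex
separation of trees \cite{EST}. Frankel and Katz \cite{FK} used trees in the
hyperbolic plane in a similar way to obstruct short contractions of curves, and
Kisfaludi-Bak \cite{KB} proved logarithmic treewidth bounds in the hyperbolic
plane that are a combinatorial analogue of the estimate \eqref{node} below.

\subsection{Motivation}
The question has an equivalent form for matrices when the sweeps are linear. Let
$A$ be an antisymmetric function on $X\times X$, and let $y_1,\ldots,y_n$ be an
ordering of $X$. The \emph{cut rank} of $A$ in this order is the largest rank of
the matrices
\begin{equation}\label{cut}
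A_j=\big(A(y_i,y_l)\big)_{l>j,\ i\le j},\quad\text{for}\quad j=0,\ldots,n,
\end{equation}
where rows are indexed by $l$, and an empty matrix has rank zero. The cut rank
is also called the quasiseparable rank. It controls the cost of storing a
matrix, applying it, and solving linear systems with it \cite{DV,EG}. The same
ranks control the size of matrix product operators for long range interactions
\cite{LT}, where the ordering of the sites can be chosen freely. Corollary
\ref{cormatrix} determines how small the cut rank of the Cauchy kernel
$1/(x-y)$ can be made, in the worst case, by a permutation together with a small
relative change in each entry.

\section{Main result}\label{main}

\subsection{Sweeps}
A \emph{sweep with memory $m$} consists of an ordering $y_1,\ldots,y_n$ of $X$
and a recurrence
$$
g_0=0\in\mathbb{R}^m,\qquad g_j=F_j\big(g_{j-1},\alpha(y_j)\big)\in\mathbb{R}^m,
$$
which outputs the number $H_j(g_{j-1},\alpha(y_j))$ at the point $y_j$. The maps
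$F_j$ are continuous, and the maps $H_j$ are arbitrary. The order and the maps
may depend on $X$ and on the accuracy in any way, but not on the charges. The
sweep is \emph{linear} if all of these maps are linear.

A \emph{scheme with memory $m$} is a finite list of such sweeps, which are run
independently. Its result $\tilde u(y)$ is the sum of their outputs at $y$. The
scheme is \emph{$\varepsilon$-accurate} if
\begin{equation}\label{acc}
|\tilde u(y)-u(y)|\le\varepsilon\sum_{x\in X\setminus\{y\}}
\frac{|\alpha(x)|}{|x-y|},
\quad\text{for all}\quad y\in X,\ \alpha\in\mathbb{R}^X.
\end{equation}
This is the scale invariant measure of error used in the experiments of
\cite{GMR}. We say that $X$ is \emph{$\delta$-separated} if
$|x-y|\ge\delta\diam X$ for all distinct $x,y\in X$. Logarithms without a
subscript are natural.

\subsection{Main result}
The first theorem determines the memory needed by a forward and a backward sweep
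in the best order.

\begin{theorem}\label{thm1}
Let $n\ge2$, $0<\delta\le1/n$, and $e^{-\sqrt n}\le\varepsilon\le1/2$. Let $m$
be the least integer such that every $\delta$-separated set of at most $n$
points has an $\varepsilon$-accurate scheme with memory $m$ that consists of two
sweeps in opposite orders. Then
$$
c\le\frac{m}{\log(\varepsilon^{-1})\min\{\log(\delta^{-1}),\log^2n\}}\le C,
$$
where $c,C>0$ are absolute constants. The upper bound is attained by linear
sweeps.
\end{theorem}

A second order removes one factor of $\log n$.

\begin{theorem}\label{thm2}
Let $0<\varepsilon\le1/2$. Every set of $n\ge2$ real points has an
$\varepsilon$-accurate scheme with memory
$\mathcal{O}(\log(\varepsilon^{-1})\log n)$ that consists of four linear sweeps:
two in the increasing and decreasing orders, and two in one further order and
its reverse. Given coefficients that depend only on the points and on
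$\varepsilon$, the scheme uses $\mathcal{O}(n\log(\varepsilon^{-1})\log n)$
arithmetic operations.
\end{theorem}

Theorems \ref{thm1} and \ref{thm2} are proved in \S\ref{complete}. The next
theorem, proved in \S\ref{proofthm3}, shows that the memory in Theorem
\ref{thm2} cannot be reduced by a bounded number of additional sweeps. It
applies to every polynomially separated set, and not only to the worst one.

\begin{theorem}\label{thm3}
For each integer $s\ge1$ and each $D\ge1$ there is $c(s,D)>0$ with the following
property. Let $X$ be an $n^{-D}$-separated set of $n\ge2$ points, and let
$0<\varepsilon\le1/2$ satisfy $\log(\varepsilon^{-1})\le n^{2^{-s-2}}$. Then
every $\varepsilon$-accurate scheme for $X$ with $s$ sweeps, in any orders, has
memory at least $c(s,D)\log(\varepsilon^{-1})\log n$.
\end{theorem}

In particular, the increasing order is optimal for the point distributions
tested in \cite{GMR}.

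\begin{corollary}\label{corcheb}
Fix $s\ge2$, and let $\varepsilon$ be as in Theorem \ref{thm3}. For $n$ equally
spaced points or $n$ Chebyshev nodes, the least memory of an
$\varepsilon$-accurate scheme with $s$ sweeps is
$\Theta(\log(\varepsilon^{-1})\log n)$, and two sweeps in the increasing and
decreasing orders attain this bound. The same holds with probability at least
$1-1/n$ for $n$ independent uniform points in an interval.
\end{corollary}

The following corollary is the matrix form of Theorems \ref{thm1} and
\ref{thm2}.

\begin{corollary}\label{cormatrix}
Let $n\ge2$ and $e^{-\sqrt n}\le\varepsilon\le1/2$. On every set of at most $n$
real points there is an antisymmetric kernel $K$ with
$|(x-y)K(x,y)-1|\le\varepsilon$ for $x\ne y$ whose cut rank in some order is
$\mathcal{O}(\log(\varepsilon^{-1})\log^2n)$. For some such set this bound is
optimal up to a constant factor. Moreover, $K$ can be taken to be the sum of two
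antisymmetric kernels, each of which has cut rank
$\mathcal{O}(\log(\varepsilon^{-1})\log n)$ in an order of its own.
\end{corollary}

Both corollaries are proved in \S\ref{proofcor}.

\begin{remark}\label{rmk}
Some reordering is necessary. For even $n$, let
$X=\{\pm2^{20j}:1\le j\le n/2\}$. Every $\frac12$-accurate scheme for $X$ that
consists of one increasing and one decreasing sweep has memory at least $n/8$,
see \S\ref{proofcor}.
\end{remark}

\section{Algorithm}\label{algo}

\subsection{High level summary}
Set $p=\lceil\log_2\varepsilon^{-1}\rceil$. We replace $1/(x-y)$ by a piecewise
polynomial kernel $K$ with relative error at most $2^{-p}$, and split it into a
fine part and a coarse part, $K=K^f+K^c$. Besides the increasing order we use a
second order, called the heavy-first order. A kernel with cut rank $m$ can be
applied by a forward and a backward sweep with memory $m$. For Theorem
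\ref{thm1} we apply $K$ in the better of the two orders. For Theorem \ref{thm2}
we apply $K^f$ in the increasing order and $K^c$ in the heavy-first order.

\subsection{Informal description}
We subdivide an interval containing $X$ recursively, always cutting near the
middle at a place where the points are sparse. The points in an interval of the
subdivision then interact with the points outside it at only
$\mathcal{O}(\log n)$ scales near its endpoints, and each scale costs
$\mathcal{O}(p)$ numbers. If the more populous child of each interval is visited
first, then at any time the visited points fill $\mathcal{O}(\log n)$ intervals.
This gives memory $\mathcal{O}(p\log^2n)$.

Most of this memory is spent on fine interactions, between points that are very
close to a cut and on opposite sides of it. Since the cuts are made in sparse
places, few such interactions pass over any one point. They are therefore cheap
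in the increasing order. The remaining interactions cost $\mathcal{O}(p)$
numbers per interval in the heavy-first order.

\subsection{Detailed description}\label{detail}
Write $|I|$ for the length of an interval $I$, and $\mu(I)=\#(X\cap I)$. All
subdivisions are into half-open intervals $[a,b)$.

\subsubsection*{The tree}
Given an interval $L$, set $W_0=L$, and let $W_{k+1}$ be whichever of the two
middle quarters of $W_k$ contains fewer points of $X$; ties, here and below, are
resolved to the left. Then $\mu(W_k)\le2^{-k}\mu(L)$. Let $z_L$ be the midpoint
of the first $W_k$ that contains no point of $X$. Since $z_L$ lies in the middle
half of this $W_k$ and of all earlier ones,
\begin{equation}\label{sparse}
\#\{x\in X:|x-z_L|<4^{-k-1}|L|\}\le2^{-k}\mu(L),
\quad\text{for}\quad k=0,1,2,\ldots.
\end{equation}
Taking $k=\lfloor\log_2n\rfloor+1$ gives
\begin{equation}\label{gap}
\dist(z_L,X)\ge\frac{|L|}{16n^2}.
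\end{equation}
Start from an interval $R\supset X$, and split each interval $L$ at $z_L$. This
produces an infinite binary tree of intervals, which we call \emph{nodes}. Each
child has between $1/4$ and $3/4$ of the length of its parent.

\subsubsection*{The blocks}
For $\ell\in\mathbb{Z}$, the maximal nodes of length at most $2^\ell$ partition
$R$; we call them the \emph{cells} of level $\ell$. If $2^\ell<|R|$, then these
cells are longer than $2^{\ell-2}$. For distinct $x,y\in R$, let $\ell$ be the
largest integer such that the cells $J\ni x$ and $J'\ni y$ of level $\ell$
satisfy $\dist(J,J')\ge2^\ell$. All pairs in $J\times J'$ have the same cells at
levels $\ell$ and above, and hence the same value of $\ell$. We call $J\times
J'$ a \emph{block} of level $\ell$. The blocks partition the pairs of distinct
points of $R$.

The \emph{hull} of a block is the smallest closed interval containing $J\cup
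J'$. By the maximality of $\ell$ it has length at most $6\cdot2^\ell$. Fewer
than $48$ cells of level $\ell$ fit in an interval of length $12\cdot2^\ell$, so
\begin{equation}\label{few}
\text{each point lies in the hulls of at most $48^2$ blocks of each level.}
\end{equation}
Let $L$ be the smallest node that contains $J\cup J'$; we call it the
\emph{owner} of the block. The hull contains $z_L$. The block is \emph{fine} if
$2^\ell\le4^{-4}|L|$, and \emph{coarse} otherwise.

\subsubsection*{The kernel}
On a block $J\times J'$, let $\rho$ be the midpoint of $J$ minus the midpoint of
$J'$, and write $x-y=\rho+t$. Then $|t|\le(|J|+|J'|)/2\le|\rho|/2$. Define
\begin{equation}\label{kernel}
K(x,y)=\frac1\rho\sum_{i=0}^{p-1}\Big(-\frac t\rho\Big)^i
=\frac{1-(-t/\rho)^p}{x-y},
\end{equation}
and set $K(x,x)=0$. Then $|(x-y)K(x,y)-1|\le2^{-p}\le\varepsilon$ for $x\ne y$.
On each block $K$ is a polynomial of degree less than $p$ in $x$, so it has rank
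at most $p$ there. Let $K^f$ equal $K$ on the fine blocks and zero elsewhere,
and let $K^c=K-K^f$. All three kernels are antisymmetric.

\subsubsection*{The heavy-first order}
The child of a node that contains more points of $X$ is \emph{heavy}, and the
other child is \emph{light}. In the heavy-first order, $x$ precedes $y$ if $x$
lies in the heavy child of the smallest node that contains both points.

\subsubsection*{The sweep}
Let $A$ be an antisymmetric kernel with cut rank at most $m$ in the order
$y_1,\ldots,y_n$, where $m\ge1$. For $l>j$ set
$$
v_j(l)=\sum_{i\le j}A(y_i,y_l)\alpha(y_i).
$$
We choose sets $E_j\subset\{j+1,\ldots,n\}$ that index a basis of the rows of
the matrix $A_j$ in \eqref{cut}, starting from $E_0=\emptyset$. The rows indexed
by $E_{j-1}\setminus\{j\}$ remain independent in $A_j$, and we extend them to a
basis to obtain $E_j$. Since $\rank A_j\le\rank A_{j-1}+1$, at most two indices
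are added. The state of the sweep is $g_j=(v_j(l))_{l\in E_j}$, padded with
zeros. Every $v_j(l)$ with $l>j$ is a linear combination of the entries of
$g_j$, with coefficients that do not depend on the charges.

\begin{algorithm}\label{alg}
\textit{Input:} $\alpha(y_1),\ldots,\alpha(y_n)$.
\textit{Output:} $v_{j-1}(j)$ for $j=1,\ldots,n$.
\begin{enumerate}[\quad 1:]
\item \qquad \textbf{for} $j=1,\ldots,n$
\item \qquad\qquad compute $v_{j-1}(j)$ from $g_{j-1}$, and output it at $y_j$
\item \qquad\qquad compute $v_{j-1}(l)$ from $g_{j-1}$ for
$l\in E_j\setminus E_{j-1}$
\item \qquad\qquad set $v_j(l)=v_{j-1}(l)+A(y_j,y_l)\alpha(y_j)$ for $l\in E_j$
\item \qquad \textbf{end for}
\end{enumerate}
\end{algorithm}

This is a linear sweep with memory $m$, and each step takes $\mathcal{O}(m)$
operations. By antisymmetry $A$ has the same cut rank in the reverse order. The
outputs of the forward and backward sweeps at $y$ add up to
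$\sum_{x}A(x,y)\alpha(x)$.

\section{Proof of main result}

\subsection{Organization}
In \S\ref{prelim} we recall three classical facts. In \S\ref{tech} we prove two
lemmas: the first bounds the cut ranks of the kernels of \S\ref{algo}, and the
second gives a geometric criterion for a scheme to need large memory. In
\S\ref{complete} we construct a set on which every order meets this criterion,
and complete the proofs of Theorems \ref{thm1} and \ref{thm2}. Theorem
\ref{thm3} is proved in \S\ref{proofthm3}, and the corollaries in
\S\ref{proofcor}.

\subsection{Preliminaries}\label{prelim}
Cauchy's determinant formula states that for distinct real numbers
$x_1,\ldots,x_N,y_1,\ldots,y_N$,
\begin{equation}\label{cauchy}
\left|\det\Big(\frac1{x_i-y_j}\Big)\right|
=\frac{\prod_{i<j}|x_i-x_j|\,|y_i-y_j|}{\prod_{i,j}|x_i-y_j|}.
\end{equation}

\begin{lemma}[Borsuk--Ulam]\label{bu}
If $F$ is a continuous map from the unit sphere of $\mathbb{R}^{r+1}$ to
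$\mathbb{R}^r$, then $F(v)=F(-v)$ for some $v$.
\end{lemma}

\begin{lemma}[Erd\H{o}s--Szekeres]\label{es}
A sequence of $N$ distinct real numbers has a monotone subsequence of length at
least $\sqrt N$.
\end{lemma}

\subsection{Technical lemmas}\label{tech}

\begin{lemma}\label{ranks}
Let $X$ have $n\ge2$ points. The kernels of \S\ref{detail}, restricted to $X$,
have the following cut ranks.
\begin{enumerate}[\quad(a)]
\item In the increasing order, $K$ has cut rank
$\mathcal{O}(p\log(\delta^{-1}))$ if $X$ is $\delta$-separated and
$\delta\le1/2$.
\item In the increasing order, $K^f$ has cut rank $\mathcal{O}(p\log n)$.
\item In the heavy-first order, $K$ has cut rank $\mathcal{O}(p\log^2n)$, and
$K^c$ has cut rank $\mathcal{O}(p\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the cut of the increasing order just after a point $c\in X$. Say that a
block \emph{crosses} the cut if it contains a pair $(x,y)\in X\times X$ with
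$x\le c<y$. The hull of such a block contains $c$. By \eqref{few}, the crossing
blocks of one level contribute $\mathcal{O}(p)$ to the rank, so it suffices to
count levels. A pair in a block of level $\ell$ satisfies
$2^\ell\le|x-y|\le6\cdot2^\ell$, and (a) follows.

For (b), let $\nu(\ell)=\#\{x\in X:|x-c|\le6\cdot2^\ell\}$. This function is
nondecreasing and takes values in $[1,n]$. Suppose that a fine block of level
$\ell$ with owner $L$ crosses the cut. Let $k\ge1$ be the largest integer with
$4^{k+3}2^\ell\le|L|$. Since $|c-z_L|\le6\cdot2^\ell$, the points counted by
$\nu(\ell)$ are within $12\cdot2^\ell<4^{-k-1}|L|$ of $z_L$. Hence
$\nu(\ell)\le2^{-k}\mu(L)$ by \eqref{sparse}. On the other hand, $c\in L$ and
$|L|<2^{\ell+2k+8}\le2^{\ell+10k}$. Therefore
\begin{equation}\label{growth}
\nu(\ell+10k)\ge\mu(L)\ge2^k\nu(\ell).
\end{equation}
Among the finitely many levels of crossing fine blocks, let $\ell_1$ be the
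least, and let $\ell_{i+1}$ be the least that is at least $\ell_i+10k_i$, where
$k_i\ge1$ satisfies \eqref{growth} for $\ell_i$. The intervals
$[\ell_i,\ell_i+10k_i)$ cover all of these levels, and \eqref{growth} gives
$2^{\sum k_i}\le n$. Thus there are at most $10\log_2n$ levels, which proves
(b).

For (c), we first show that for every node $I$,
\begin{equation}\label{node}
\rank K|_{(X\cap I)\times(X\setminus I)}=\mathcal{O}(p\log n),\qquad
\rank K^c|_{(X\cap I)\times(X\setminus I)}=\mathcal{O}(p).
\end{equation}
Let $J\times J'$ be a block of level $\ell$ that meets
$(X\cap I)\times(X\setminus I)$. Then either $J\supset I$ or $J\subsetneq I$.
For each fixed $y$, the contribution of the blocks with $J\supset I$ to either
kernel is a polynomial of degree less than $p$ in $x\in I$. All of these blocks
together therefore contribute at most $p$ to the rank.

Suppose that $J\subsetneq I$. The node $J'$ is not contained in $I$, and it does
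not contain $I$ because it is disjoint from $J$. Hence $J'$ is disjoint from
$I$. It follows that the hull contains an endpoint of $I$, and that the owner
$L$ contains $I$. The hull also contains $z_L$ and a point of $X$, so
\eqref{gap} gives
$$
\frac{|I|}{96n^2}\le2^\ell<4|J|\le4|I|.
$$
This leaves $\mathcal{O}(\log n)$ levels. If the block is coarse, then
$2^\ell>4^{-4}|I|$, which leaves $\mathcal{O}(1)$ levels. Applying \eqref{few}
at the two endpoints of $I$ proves \eqref{node}.

The points that precede $x$ in the heavy-first order are exactly those in the
siblings of the light nodes that contain $x$. A light node has at most half of
the points of its parent, so there are at most $\log_2n$ such siblings. The
points that follow $x$ lie outside all of them. Adding the bounds \eqref{node}
over the siblings, and adding $1$ for $x$ itself, proves (c).
\end{proof}

We turn to lower bounds. Let $q\ge1$ be an integer and let $\kappa\ge1$. A
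\emph{$(q,\kappa)$-group of width $d$} is a set of points $z_1<\cdots<z_{2q}$,
of which $q$ are colored red and $q$ are colored blue in any pattern, such that
\begin{equation}\label{group}
d\Big(\frac{j-i}{32q}\Big)^\kappa\le z_j-z_i\le d,\quad\text{for}\quad i<j.
\end{equation}
Disjoint groups $G_1,\ldots,G_M$ of widths $d_1,\ldots,d_M$ are \emph{weakly
coupled} if
\begin{equation}\label{weak}
\sum_{b\ne a}\theta_{ab}\le\frac14\quad\text{for every $a$,}\quad
\text{where}\quad\theta_{ab}=\frac{\sqrt{d_ad_b}}{\dist(G_a,G_b)}.
\end{equation}

\begin{lemma}\label{lower}
Let $0<\varepsilon\le1/2$ and $\kappa\ge1$, and set
\begin{equation}\label{qdef}
q=\max\big\{1,\lfloor\log(\varepsilon^{-1})/(32\kappa)\rfloor\big\}.
\end{equation}
Suppose that $X$ contains $M$ weakly coupled $(q,\kappa)$-groups. Consider an
$\varepsilon$-accurate scheme with memory $m$ and $s$ sweeps, each of which
visits either all red points before all blue points, or all blue points before
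all red points. Then
$$
sm\ge\frac{qM}2\ge\frac{M\log(\varepsilon^{-1})}{128\kappa}.
$$
\end{lemma}

\begin{proof}
The second inequality follows from \eqref{qdef}. Set $N=qM$ and $r=sm$, and
suppose that $r<N/2$; in particular $r+1\le N$. Define an $N\times N$ matrix by
$$
B_{yx}=\frac{\sqrt{d_ad_b}}{x-y},
\quad\text{for red $x\in G_a$ and blue $y\in G_b$.}
$$
Given $v\in\mathbb{R}^N$, place the charge $\sqrt{d_a}\,v_x$ at each red point
$x\in G_a$, and the charge zero at all other points of $X$. If a sweep visits
the blue points first, then its outputs at those points do not depend on $v$. If
it visits the red points first, then these outputs are determined by its state
after the last red point, which is a continuous function of $v$. Thus the values
of $\tilde u$ at the blue points are determined by $r$ continuous real functions
of $v$.

By Lemma \ref{bu}, every subspace of dimension $r+1$ contains a unit vector $v$
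such that $v$ and $-v$ give the same values of $\tilde u$ at the blue points.
Applying \eqref{acc} to both vectors gives
\begin{equation}\label{null}
|Bv|\le\varepsilon|B|\,|v|,
\end{equation}
where the absolute values and the inequality are taken entrywise.

Suppose that $q=1$, and index rows and columns by groups. Then $|B_{aa}|\ge1$,
and the other entries of row $a$ have absolute sum at most $1/4$. If $|v_a|$ is
maximal, then \eqref{null} gives $|B_{aa}|-\frac14\le\frac12(|B_{aa}|+\frac14)$,
which is a contradiction.

Now suppose that $q\ge2$, so that $\varepsilon\le e^{-32\kappa q}$. By
\eqref{group} and \eqref{weak}, the row and column sums of $|B|$ are at most
$$
q(32q)^\kappa+q/4\le(33q^2)^\kappa\le e^{4\kappa q}.
$$
Hence $B$ and $|B|$ have spectral norm at most $e^{4\kappa q}$. Applying
\eqref{null} in the span of the first $r+1$ right singular vectors of $B$ shows
that $\sigma_{r+1}(B)\le\varepsilon e^{4\kappa q}$. Consequently,
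\begin{equation}\label{detup}
|\det B|\le e^{4\kappa qN}\varepsilon^{N-r}\le e^{-12\kappa qN}.
\end{equation}

We bound the determinant from below using \eqref{cauchy}. Let $B_a$ be the
diagonal block of $B$ that belongs to $G_a$, and let $x_1<\cdots<x_q$ and
$y_1<\cdots<y_q$ be the red and blue points of $G_a$. By \eqref{group},
$$
|\det B_a|\ge\prod_{i<j}\frac{x_j-x_i}{d_a}\cdot\frac{y_j-y_i}{d_a}
\ge\prod_{k=0}^{q-1}\Big(\frac{k!}{(32q)^k}\Big)^{2\kappa}
\ge e^{-10\kappa q^2},
$$
where we used $q^k/k!\le e^q$ and $32^k\le e^{4q}$. Within each group, match the
red points with the blue points in any way. By \eqref{cauchy}, $|\det B|$ equals
$\prod_a|\det B_a|$ divided by the product of the factors
$$
\left|\frac{(x-y')(y-x')}{(x-x')(y-y')}\right|
=\left|1-\frac{(x-y)(x'-y')}{(x-x')(y-y')}\right|\le1+\theta_{ab}^2.
$$
Here there is one factor for each matched pair $(x,y)$ in $G_a$ and each matched
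pair $(x',y')$ in $G_b$, for all $a<b$. The product of these factors is at most
$\exp(q^2\sum_{a<b}\theta_{ab}^2)\le e^{q^2M}$. Therefore
$|\det B|\ge e^{-11\kappa qN}$, which contradicts \eqref{detup}.
\end{proof}

\subsection{Completing the proofs of Theorems \ref{thm1} and \ref{thm2}}
\label{complete}
By \eqref{kernel}, a scheme whose result is $\tilde u(y)=\sum_xK(x,y)\alpha(x)$
is $\varepsilon$-accurate. Run Algorithm \ref{alg} in both directions for $K^f$
in the increasing order, and for $K^c$ in the heavy-first order. By Lemma
\ref{ranks}, this proves Theorem \ref{thm2}. Running it in both directions for
$K$, in the better of the two orders, proves the upper bound of Theorem
\ref{thm1}.

It remains to prove the lower bound of Theorem \ref{thm1}. A set of two points
requires memory at least $1$, and $\log(\varepsilon^{-1})\le\sqrt n$, so we may
assume that $n$ exceeds any given absolute constant. Let $q$ be given by
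\eqref{qdef} with $\kappa=1$, and set
$$
\beta=2^{20},\qquad k=\Big\lfloor\frac{\log_\beta n}8\Big\rfloor,\qquad
w=32q\beta^k,\qquad
h=\min\Big\{k,\Big\lfloor\frac{3+\log_n(\delta^{-1})}4\Big\rfloor\Big\}.
$$
Since $\log_n(\delta^{-1})\ge1$, we have $h\ge1$ and
$h\ge\min\{k,\frac15\log_n(\delta^{-1})\}$. Thus
\begin{equation}\label{hk}
hk\ge c_0\min\{\log^2n,\log(\delta^{-1})\}
\end{equation}
for an absolute constant $c_0>0$. Let $\lambda$ be the largest power of $1/2$
with $\lambda\le(256w^2)^{-2}$. We have $w\le32n^{5/8}$, and so $w\le n$ and
$\lambda\ge n^{-4}$ for large $n$.

For a dyadic interval $I=[a,a+|I|)$, define its \emph{grid} by
$$
\Gamma(I)=\{a+i|I|/w:i=0,\ldots,w-1\}.
$$
The grids of a dyadic interval and of either of its halves have $w/2$ points in
common. The three \emph{branches} of $I$ are the dyadic intervals of length
$\lambda|I|$ with left endpoints $a$, $a+|I|/4$, and $a+|I|/2$. Let
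$\mathcal T_1(I)=\{I\}$. For $j\ge2$, let $\mathcal T_j(I)$ consist of the
members of $\mathcal T_{j-1}(I')$ for the three branches $I'$ of $I$, together
with all dyadic subintervals of $I$ that contain a branch. This is a connected
subtree of the tree of dyadic intervals. The configuration is
$$
X=\bigcup_{U\in\mathcal T_h([0,1))}\Gamma(U).
$$
The recursion $\#\mathcal T_j\le3\#\mathcal T_{j-1}+3\log_2(\lambda^{-1})$ gives
$\#\mathcal T_h\le3^h\log_2(\lambda^{-1})$. Since $3^h\le n^{1/8}$, the set $X$
has at most $128n^{3/4}\log_2n\le n$ points. These points lie in $[0,1)$, and
they are integer multiples of $\lambda^{h-1}/w\ge n^{3-4h}\ge\delta$. Hence $X$
is $\delta$-separated.

Fix any ordering of $X$. At time $t$, color the first $t$ points red and the
others blue. A set of points is \emph{mixed} if at least a quarter of its points
have each color, and a dyadic interval is mixed if its grid is mixed.

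\begin{lemma}\label{tree}
Suppose that the grids of all members of $\mathcal T_j(I)$ lie in $X$. Then
there are a time $t$, dyadic intervals $I=I_1\supset\cdots\supset I_j$ with
$|I_{i+1}|=\lambda|I_i|$, and intervals $U_1,\ldots,U_j\in\mathcal T_j(I)$ with
the following properties.
\begin{enumerate}[\quad(i)]
\item Each $U_i$ is contained in $I_i$ and is mixed at time $t$.
\item For $i<j$, at most one point of $\Gamma(U_i)$ is at distance less than
$|I_i|/(32w)$ from $I_{i+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=1$, take a time at which half of $\Gamma(I)$ is red. For $j\ge2$, apply
the induction hypothesis to the three branches of $I$. Name the branches
$I^-,I^0,I^+$ so that the resulting times satisfy $t^-\le t^0\le t^+$. Take
$t=t^0$, and let $I_2=I^0,I_3,\ldots,I_j$ and $U_2,\ldots,U_j$ be the intervals
obtained from $I^0$. We must find $U_1$.

Some $V^-\in\mathcal T_{j-1}(I^-)$ is mixed at time $t^-$, so its grid has at
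least $w/4$ red points at time $t$. Likewise the grid of some
$V^+\in\mathcal T_{j-1}(I^+)$ has at least $w/4$ blue points at time $t$.
Suppose that no interval on the path from $V^-$ to $V^+$ in $\mathcal T_j(I)$ is
mixed at time $t$. Then there are two consecutive intervals on the path such
that one grid has fewer than $w/4$ blue points and the other has fewer than
$w/4$ red points. This is impossible, because the two grids share $w/2$ points.
Let $U_1$ be a mixed interval on the path.

It remains to check (ii) for $i=1$. The points at distance less than $|I|/(32w)$
from $I^0$ form an interval of length at most $3|I|/(32w)$. If $|U_1|\ge|I|/8$,
then this is less than the spacing of $\Gamma(U_1)$, and (ii) holds. Suppose
that $|U_1|<|I|/8$. Every interval on the path meets $I^-$ or $I^+$, so $U_1$
lies in the dyadic interval of length $|I|/8$ that has the same left endpoint as
one of these two branches. The left endpoints of the branches differ by at least
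$|I|/4$, and hence $\dist(U_1,I^0)\ge|I|/8$.
\end{proof}

Apply Lemma \ref{tree} to $\mathcal T_h([0,1))$, and fix the coloring at the
resulting time. We will find $k$ groups in each of the $h$ mixed grids.

Let $U$ be one of $U_1,\ldots,U_h$. A \emph{window} is a set of consecutive
points of $\Gamma(U)$. Set $w_i=w\beta^{-i}$, which is a multiple of $32q$ for
$0\le i\le k$. We claim that there are mixed windows
$$
\Gamma(U)=Z_0\supset Z_1\supset\cdots\supset Z_k,\quad\text{with}\quad\#Z_i=w_i.
$$
Indeed, suppose that $Z_i$ contains no mixed window of $w_{i+1}$ points. Sliding
such a window by one place changes its number of red points by at most one.
Hence either all of these windows are less than a quarter red, or all are less
than a quarter blue. Since $Z_i$ is a disjoint union of $\beta$ of them, it is
not mixed. The claim follows by induction.

For $0\le i<k$, set $d_i=|U|\beta^{-i}$, so that $\diam Z_i\le d_i$. Remove from
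$Z_i$ the points at distance less than $d_i/32$ from $Z_{i+1}$, and also the
exceptional point of Lemma \ref{tree}(ii) if there is one. This removes at most
$w_i/\beta+w_i/16+1\le w_i/8$ points, so at least $w_i/8$ points of each color
remain. From these, choose $q$ red and $q$ blue points one at a time, at mutual
distances at least $d_i/(32q)$. This is possible because each chosen point rules
out fewer than $w_i/(16q)$ points, itself included. We obtain a $(q,1)$-group of
width $d_i$.

We check that the resulting $M=hk$ groups are weakly coupled. Two groups from
the same $U$, with indices $i<i'$, are at distance at least $d_i/32$. Their
coupling $\theta$ is thus at most $32\beta^{-(i'-i)/2}$, and such pairs
contribute at most $64/1023<1/8$ to each sum in \eqref{weak}. Next consider a
group from $U_j$ and a group from $U_{j'}$, where $j<j'$. The first has width at
most $|I_j|$. The second lies in $I_{j+1}$ and has width at most $\lambda|I_j|$.
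Their distance is at least $|I_j|/(32w)$, so
$$
\theta\le32w\sqrt\lambda\le\frac1{8w}.
$$
Since $M\le k^2\le w$, such pairs also contribute at most $1/8$ to each sum.

A sweep in the given order visits all red points before all blue points, and a
sweep in the reverse order does the opposite. Lemma \ref{lower} therefore gives
$2m\ge hk\log(\varepsilon^{-1})/128$. The order was arbitrary, so \eqref{hk}
completes the proof of Theorem \ref{thm1}. \qed

\begin{remark}
The same argument gives $sm\ge hk\log(\varepsilon^{-1})/128$ for any scheme with
$s$ sweeps that all use one order or its reverse. The improvement in Theorem
\ref{thm2} is thus due to the second order, and not to the two additional
sweeps.
\end{remark}

\subsection{Proof of Theorem \ref{thm3}}\label{proofthm3}
Since the memory is at least $1$, we may assume that $n$ is large in terms of
$s$ and $D$. Measure lengths in units of the smallest gap of $X$, so that
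$\diam X\le n^D$. Set $\gamma=2^{-s}$ and $\kappa=2D/\gamma$, and define $q$ by
\eqref{qdef}; then $q\le n^{\gamma/4}$. Fix an integer $\beta\ge2$, depending
only on $\kappa$, such that
\begin{equation}\label{beta}
\frac{2\cdot8^\kappa}{\sqrt\beta-1}\le\frac14.
\end{equation}
By $s$ applications of Lemma \ref{es}, there is a set $Y\subset X$ of at least
$n^\gamma$ points that every sweep visits in increasing or decreasing order. We
will find weakly coupled groups in $Y$ whose red points all lie to the left of
their blue points.

A \emph{run} is a set $Z=\{z_0<\cdots<z_N\}$ of consecutive points of $Y$, with
$N\ge1$. Define
$$
\Phi(Z)=N(\diam Z)^{-1/\kappa}.
$$
Then $\Phi(Z)\le N$ and $\Phi(Y)\ge n^{\gamma/2}/2$. Call a run \emph{extremal}
if no run contained in it has a larger value of $\Phi$. Every run contains an
extremal run on which $\Phi$ is at least as large. If $Z$ is extremal and has
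diameter $d$, then
\begin{equation}\label{extremal}
z_j-z_i\ge d\Big(\frac{j-i}N\Big)^\kappa,\quad\text{for}\quad i<j.
\end{equation}

Let $Z$ be an extremal run with $\Phi(Z)\ge32q\beta$, and set
$t=\lfloor N/(16q)\rfloor\ge N/(32q)$. For $0\le i<q$, color $z_{it}$ red and
$z_{N-it}$ blue. By \eqref{extremal} these points form a $(q,\kappa)$-group $G$
of width $d$. The points with indices in $[N/4,3N/4]$ contain $\beta$ runs that
overlap at most at their endpoints and have $\lfloor N/(4\beta)\rfloor\ge
N/(8\beta)$ gaps each. One of them has diameter at most $d/\beta$, and it
contains an extremal run $Z'$ such that
$$
\diam Z'\le\frac d\beta,\qquad\Phi(Z')\ge\frac{\Phi(Z)}{8\beta},\qquad
\dist(G,Z')\ge8^{-\kappa}d.
$$
The last inequality follows from \eqref{extremal}, because the red indices are
at most $N/16$ and the blue indices are at least $15N/16$. The run $Z'$ lies to
the right of the red points of $G$ and to the left of its blue points.

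Start with an extremal run on which $\Phi\ge n^{\gamma/2}/2$, and repeat this
step, passing from $Z$ to $Z'$, for as long as $\Phi\ge32q\beta$. The $a$th step
is possible whenever $64\beta(8\beta)^{a-1}\le n^{\gamma/4}$. We obtain groups
$G_1,\ldots,G_M$ with $M\ge c_1(s,D)\log n$, in which every red point lies to
the left of every blue point. Moreover $\theta_{ab}\le8^\kappa\beta^{-|a-b|/2}$,
so the groups are weakly coupled by \eqref{beta}. Each sweep is monotone on $Y$,
and Lemma \ref{lower} gives $sm\ge M\log(\varepsilon^{-1})/(128\kappa)$. \qed

\subsection{Proofs of the corollaries and of Remark \ref{rmk}}\label{proofcor}

\begin{proof}[Proof of Corollary \ref{corcheb}]
By Lemma \ref{ranks}(a), Algorithm \ref{alg}, and Theorem \ref{thm3}, it
suffices to show that the points are $n^{-3}$-separated. This is clear for
equally spaced points. The smallest gap between the Chebyshev nodes
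$\cos(\pi(j-\frac12)/n)$ is $2\sin(\pi/n)\sin(\pi/(2n))\ge4/n^2$, and their
diameter is less than $2$. For independent uniform points in $[0,1]$, the
probability that some pair is closer than $n^{-3}$ is at most
$\binom n2\cdot2n^{-3}\le1/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cormatrix}]
The upper bounds are parts (b) and (c) of Lemma \ref{ranks}. Conversely,
Algorithm \ref{alg} turns any kernel with the stated accuracy and cut rank $m$
into an $\varepsilon$-accurate scheme with memory $m$ and two sweeps in opposite
orders. The lower bound now follows from Theorem \ref{thm1} with
$\delta=n^{-1-\log n}$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rmk}]
Color the negative points red and the positive points blue. Each pair
$\{\pm2^{20a}\}$ is a $(1,1)$-group of width $2\cdot2^{20a}$, and
$\theta_{ab}\le4\cdot2^{-10|a-b|}$. Lemma \ref{lower} with $\varepsilon=1/2$ and
$M=n/2$ gives $2m\ge n/4$.
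\end{proof}

\section{Implementation details and limitations}

\subsection{Precomputation}
Algorithm \ref{alg} reads $\mathcal{O}(m)$ coefficients at each step. They
depend only on $X$ and $\varepsilon$, and they play the role of the precomputed
exponentials in \cite[Remark 3.1]{GMR}. They are not counted as memory, and we
have not bounded the cost of computing them. The array in which the outputs are
accumulated is not counted either; the sweeps never read it.

\subsection{Limitations}
All statements assume exact arithmetic. We have not studied rounding errors in
Algorithm \ref{alg}, and we report no numerical experiments. The lower bounds
use charges of both signs and of widely varying sizes, as \eqref{acc} permits,
and they make no claim about restricted classes of charges. Finally, the
constants in the proofs are far from optimal, so the theorems describe orders of
growth and do not predict at what problem size a second order becomes useful.

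\begin{thebibliography}{99}

\bibitem{AH} M. A. Abam and S. Har-Peled, \emph{New constructions of SSPDs and
their applications}, Comput. Geom. 45 (2012).

\bibitem{AY} J. D. Andersson and A. Yehudayoff, \emph{On the space complexity of
online convolution}, arXiv:2505.00181 (2025).

\bibitem{BT} B. Beckermann and A. Townsend, \emph{On the singular values of
matrices with displacement structure}, SIAM J. Matrix Anal. Appl. 38 (2017).

\bibitem{CK} P. B. Callahan and S. R. Kosaraju, \emph{A decomposition of
multidimensional point sets with applications to $k$-nearest-neighbors and
$n$-body potential fields}, J. ACM 42 (1995).

\bibitem{DHM} R. A. DeVore, R. Howard, and C. Micchelli, \emph{Optimal nonlinear
approximation}, Manuscripta Math. 63 (1989).

\bibitem{DV} P. Dewilde and A.-J. van der Veen, \emph{Time-varying systems and
computations}, Kluwer, 1998.

\bibitem{DGR} A. Dutt, M. Gu, and V. Rokhlin, \emph{Fast algorithms for
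polynomial interpolation, integration, and differentiation}, SIAM J. Numer.
Anal. 33 (1996).

\bibitem{EG} Y. Eidelman and I. Gohberg, \emph{On a new class of structured
matrices}, Integral Equations Operator Theory 34 (1999).

\bibitem{EST} J. A. Ellis, I. H. Sudborough, and J. S. Turner, \emph{The vertex
separation and search number of a graph}, Inform. and Comput. 113 (1994).

\bibitem{FK} S. Frankel and M. Katz, \emph{The Morse landscape of a Riemannian
disk}, Ann. Inst. Fourier 43 (1993).

\bibitem{GMR} Z. Gimbutas, N. F. Marshall, and V. Rokhlin, \emph{A fast simple
algorithm for computing the potential of charges on a line}, arXiv preprint,
July 2019.

\bibitem{GR} L. Greengard and V. Rokhlin, \emph{A fast algorithm for particle
simulations}, J. Comput. Phys. 73 (1987).

\bibitem{KB} S. Kisfaludi-Bak, \emph{Hyperbolic intersection graphs and
(quasi)-polynomial time}, arXiv:1812.03960 (2018).

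\bibitem{LT} L. Lin and Y. Tong, \emph{Low-rank representation of tensor network
operators with long-range pairwise interactions}, arXiv:1909.02206 (2019).

\bibitem{Mo} J. E. Moussa, \emph{Minimax separation of the Cauchy kernel},
arXiv:1909.06911 (2019).

\bibitem{PS} C. Pernet and A. Storjohann, \emph{Time and space efficient
generators for quasiseparable matrices}, J. Symbolic Comput. 85 (2018).

\bibitem{SLL} A. Sch\"adle, M. L\'opez-Fern\'andez, and C. Lubich, \emph{Fast
and oblivious convolution quadrature}, SIAM J. Sci. Comput. 28 (2006).

\bibitem{ST} D. D. Sleator and R. E. Tarjan, \emph{A data structure for dynamic
trees}, J. Comput. System Sci. 26 (1983).

\end{thebibliography}

\end{document}
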